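# Randomized Smoothing Without Growth Conditions: Cubic Bounds in the Dimension and the Logarithm of the Initial Steepness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for randomized smoothing in nonsmooth nonconvex optimization depend polynomially on a Lipschitz constant, or on a growth bound for the subgradients. We show that no growth bound is needed, and we identify what replaces it. Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and bounded below, with initial gap $\Delta$ and with Lipschitz constant $L$ on the $\delta$-ball around the initial point. A parameter-free smoothing method that learns its covariance finds a $(\delta,\epsilon)$-Goldstein stationary point, with high probability, from
$$\tilde{\mathcal O}\big(d^3(1+\Delta/(\delta\epsilon))^3\log^3(2+L/\epsilon)\big)$$
exact function values. The subgradients may be arbitrarily large outside that ball, and the level sets may be unbounded. Conversely, if $d\ge10$ and $L/\epsilon\ge d^{800}$, every randomized algorithm needs $\Omega(d^3\log^3(L/\epsilon))$ queries in the worst case, even when $\Delta\le200\delta\epsilon$ and derivatives are available. In this regime the minimax complexity is therefore $(d\log(L/\epsilon))^3$, up to powers of $\log d$ and $\log\log(L/\epsilon)$.

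## 1 Introduction

We study the problem
$$\min_{x\in\mathbb R^d}f(x),\tag{1.1}$$
where $f$ is locally Lipschitz, has finite infimum $f^\star$, and is accessed through its values. The usual target is a $(\delta,\epsilon)$-Goldstein stationary point [2, 3], and the usual tool is randomized smoothing [4]. Let $x_1$ be the initial point and $\Delta=f(x_1)-f^\star$. If $f$ has a global Lipschitz constant $L_f$, the best known rate for smoothing methods is $\mathcal O(dL_f^2\Delta\delta^{-1}\epsilon^{-3})$ [7].

Xia, Lin and Deng [1] replaced $L_f$ by a pair of growth functions $(\alpha,\beta)$, which allows losses such as $\exp((\cdot)^3)$. Their methods must know $\alpha$ and $\beta$ and require bounded level sets. Their bounds are polynomial in the values of $\alpha$ and $\beta$ along the trajectory, so they are weakest for the rapidly growing functions that motivate the model. They leave a parameter-free method as an open problem.

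This leads us to ask: *what must be assumed about the size of the subgradients, and what is its exact price in queries?* Our contributions are as follows.

First, only the steepness at the initial point matters, and only through its logarithm. Let $L$ be a Lipschitz constant on the $\delta$-ball around $x_1$. Theorem 1 gives a method that uses $\tilde{\mathcal O}(d^3(1+\Delta/(\delta\epsilon))^3\log^3(2+L/\epsilon))$ function values for every $f$ as in (1.1). It knows neither $L$ nor $\Delta$, and it needs no growth condition or level-boundedness.

Second, the cubes of $d$ and of the logarithm are both necessary. For $d\ge10$ and $L/\epsilon\ge d^{800}$, Theorem 2 proves a lower bound of $\Omega(d^3\log^3(L/\epsilon))$ for all randomized algorithms with a local oracle. It holds for level-bounded functions with $\Delta\le200\delta\epsilon$, even if $(\alpha,\beta)$ is known. In particular, no bound depending only on $d,\Delta,\delta,\epsilon$ holds for all locally Lipschitz functions.

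The two bounds match when $\Delta/(\delta\epsilon)$ is a constant of at least $200$. We do not determine the optimal dependence on this ratio. Up to logarithms, our upper bound improves on that of [7] when $L_f/\epsilon$ exceeds $d(1+\Delta/(\delta\epsilon))$, and it also applies when $L_f=\infty$.

### 1.1 Related works

**Randomized smoothing.** Zeroth-order rates for globally Lipschitz objectives were obtained in [5, 6, 7]. With gradients, the cutting-plane method of Davis et al. [8] needs $\tilde{\mathcal O}(dL_f\Delta\delta^{-1}\epsilon^{-2})$ queries, and its dependence on $L_f$ is logarithmic under weak convexity. The parameter-free first-order method of [10] has complexity polynomial in $L_f$.

**Local Lipschitz continuity.** The closest works are [1] and Lei et al. [9], who treat polynomial subgradient growth. Both adapt the stepsize and use an isotropic kernel. We adapt the shape of the kernel.

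**Lower bounds.** Deterministic algorithms need exponentially many queries in $d$ [11, 12]. A tight dimension-free bound for zero-respecting algorithms appears in [13]. These results concern classes with a prescribed global Lipschitz constant. We know of no earlier lower bound in terms of the steepness at the initial point.

**Other related works.** Learning a Gaussian covariance from function values is the basis of CMA-ES and natural evolution strategies [15, 16], and the same estimators are used in bandit convex optimization [17]. We take from Cutkosky, Mehta and Orabona [14] the idea of feeding path-averaged gradients to an online learner. Our contraction is a step of stochastic localization [18]. The lower bound uses Fisher information, as the van Trees inequality does [19], together with a subspace-revealing argument in the style of [20].

### 1.2 Organization

Section 2 defines the steepness. Section 3 develops smoothing with a variable covariance. Section 4 gives the algorithm and its guarantee, Section 5 gives the lower bound, and Section 6 concludes. The proofs are in the appendices.

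### 1.3 Notation and preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B_r(x)$ for a closed ball, and $\|\cdot\|_F$ for the Frobenius norm, whose inner product we use for matrices. The ramp $\sigma(a)=\min\{1,\max\{0,a\}\}$ acts on a symmetric matrix through its eigenvalues. Logarithms are natural. The notation $\tilde{\mathcal O}$ hides powers of $\log d$, $\log(2+\Delta/(\delta\epsilon))$, $\log\log(3+L/\epsilon)$ and $\log(1/p)$, where $p$ is the failure probability. In our results it never hides $\log(L/\epsilon)$.

Let $\partial f$ be the Clarke subdifferential [21], and let $\partial_\delta f(x)=\operatorname{conv}\bigcup_{y\in\mathbb B_\delta(x)}\partial f(y)$. This set is compact. A point $x$ is $(\delta,\epsilon)$-Goldstein stationary, or simply *stationary*, if $\partial_\delta f(x)$ contains a vector of norm at most $\epsilon$.

## 2 Steepness at the initial point

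The $(\alpha,\beta)$ growth condition of [1] involves continuous functions $\alpha$ and $\beta$, with $\beta$ nondecreasing in its second argument. It requires $\|\zeta\|\le\alpha(x)$ for all $\zeta\in\partial f(x)$, and $|\alpha(x)-\alpha(y)|\le\beta(x,\|x-y\|)$. We use a single number instead.

**Definition 1.** Let $r$ be the largest radius in $(0,\delta]$ such that $f\le f(x_1)+\delta\epsilon$ on $\mathbb B_r(x_1)$. The *log-steepness* is $\ell=\log(\delta/r)$. We also put $N=1+\Delta/(\delta\epsilon)$.

By continuity, $\ell$ is finite. If $f$ is $L$-Lipschitz on $\mathbb B_\delta(x_1)$, then $r\ge\delta\min\{1,\epsilon/L\}$, so
$$\ell\le\log(2+L/\epsilon).\tag{2.1}$$
Under the $(\alpha,\beta)$ condition we may take $L=\alpha(x_1)+\beta(x_1,\delta)$.

**Example 1.** If the subgradients are bounded by $\exp(\|x\|^3)$, then $\ell\le(\|x_1\|+\delta)^3+\log(2+1/\epsilon)$. The size of the level set plays no role.

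We say that a Lipschitz function $f$ *descends uniformly* along a unit vector $v$ if
$$f(x+tv)\le f(x)-\epsilon t\qquad\text{for all }x\in\mathbb R^d,\ t\ge0.\tag{2.2}$$
Near a nonstationary point, every objective looks like such a function.

**Lemma 1.** If $\bar x$ is not stationary, then $f$ agrees on $\mathbb B_\delta(\bar x)$ with a globally Lipschitz function that descends uniformly along some unit vector.

## 3 Randomized smoothing with a variable covariance

Since $f$ may be huge near a good point, we smooth a bounded score. For a level $c$, define
$$h_c(x)=\sigma\Big(\frac{c-f(x)}{\delta\epsilon}\Big),\qquad P(\mu,\Sigma,c)=\mathbb E\,h_c(X),\quad X\sim\mathcal N(\mu,\Sigma).$$
Note that $P=0$ when $c\le f^\star$. Our method lowers $c$ while keeping $P$ large.

Fix $(\mu,\Sigma)$ and put $A=\Sigma^{1/2}$. A *move* $(b,S)$, with $0\preceq S\preceq I$, shifts and stretches the kernel:
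$$\mu^+=\mu+Ab,\qquad\Sigma^+=A(I+S)A,\qquad Q(b,S,c)=P(\mu^+,\Sigma^+,c).$$
Let $C=I+S$, $\xi\sim\mathcal N(0,I)$ and $\gamma=C^{-1/2}\xi$. One function value gives the estimators
$$y=h_c\big(\mu+A(b+C^{1/2}\xi)\big),\qquad\hat g=y\gamma,\qquad\hat H=\tfrac y2(\gamma\gamma^\top-C^{-1}).\tag{3.1}$$

**Lemma 2.** We have $\mathbb E\hat g=\nabla_bQ$ and $\mathbb E\hat H=\nabla_SQ$. For unit vectors $w$ and matrices $0\preceq S'\preceq I$,
$$\mathbb E\langle\hat g,w\rangle^2\le1,\quad\mathbb E\|\hat g\|^2\le d,\quad\mathbb E\|\hat Hw\|^2\le d,\quad\mathbb E\langle\hat H,S'\rangle^2\le d,\quad\mathbb E\|\hat H\|_F^2\le d^2/2.$$

The next estimate drives the method. If shifting the kernel gains little, then stretching it along the unknown descent direction costs little.

**Proposition 1.** Suppose that $f$ descends uniformly along $v$, and let $\tilde v=A^{-1}v/\|A^{-1}v\|$. For every $(b,S,c)$ and $\tau\ge4$,
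$$\langle\nabla_bQ,\tilde v\rangle\ge0,\qquad\|(\nabla_SQ)\tilde v\|\le\tau\langle\nabla_bQ,\tilde v\rangle+e^{-\tau^2/8}.$$

To keep the kernel local, we follow each move by a *contraction* at a scale $s>0$:
$$\Sigma'=\big((\Sigma^+)^{-1}+s^{-2}I\big)^{-1},\qquad\mu'=\mu^++(\Sigma^+-\Sigma')^{1/2}\xi,\quad\xi\sim\mathcal N(0,I).\tag{3.2}$$
Then $\Sigma'\preceq s^2I$. Covariances of independent Gaussians add, so the contraction preserves the expected score:
$$\mathbb E\,P(\mu',\Sigma',c)=P(\mu^+,\Sigma^+,c).\tag{3.3}$$

## 4 Algorithms and convergence analysis

One run consists of at most $J$ phases of $T$ iterations each. Given a confidence parameter $p\in(0,1/2]$, set
$$K=JT,\qquad\lambda=\frac{2^{-9}}K,\qquad\tau=\sqrt{8\log(2^{12}dK/p)},\qquad R=2^{14}d\tau,\qquad n=\Big\lceil\frac{16dR^2}{\lambda^2}\Big\rceil,$$
$$s=\frac\delta{2RT},\qquad\kappa=\frac{\delta\epsilon}{8T}=\frac{\epsilon Rs}4,\qquad\eta_1=\frac R{\sqrt{dn}},\qquad\eta_2=\frac d{\lambda n}.$$

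### 4.1 Learning a move

Algorithm 1 uses online gradient ascent to find a move that keeps the score high while the level drops by $\kappa'\in\{0,\kappa\}$.

**Algorithm 1: Learn$(\mu,\Sigma,c,\kappa')$**

1. For $k=1,\dots,n$:
   - Let $b_k$ be the projection of $\eta_1\sum_{j<k}\hat g_j$ onto $\mathbb B_R(0)$, and let $S_k=\sigma(I+\eta_2\sum_{j<k}\hat H_j)$.
   - Draw $t_k$ uniformly from $[0,1]$, and draw $\xi_k\sim\mathcal N(0,I)$.
   - Compute $(\hat g_k,\hat H_k)$ by (3.1) at $(t_kb_k,t_kS_k,c-t_k\kappa')$, using $\xi_k$.
   - Compute $\hat D_k=h_{c-\kappa'}(\mu+A(b_k+(I+S_k)^{1/2}\xi_k))-h_c(\mu+A\xi_k)$.
2. Draw $k_*$ uniformly from $\{1,\dots,n\}$. Return the move $(b_{k_*},S_{k_*})$ and the averages $\bar g=\frac1n\sum\hat g_k$ and $\bar D=\frac1n\sum\hat D_k$.

Write $D_k=Q(b_k,S_k,c-\kappa')-Q(0,0,c)$ for the true change in score.

**Lemma 3.** Algorithm 1 has the following properties.

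1. $\mathbb E|\bar D-\frac1n\sum D_k|\le\lambda$. If $\kappa'=0$, then $\mathbb E\frac1n\sum D_k\ge R\,\mathbb E\|\bar g\|-\lambda$.
2. Suppose that $f$ descends uniformly along $v$, that $\kappa'=\kappa$, and that $s^2v^\top\Sigma^{-1}v\le16$. Then $\bar D\ge-32\lambda$ with probability at least $15/16$.
3. Suppose that $f$ descends uniformly along $v$ and that $\kappa'=0$. With probability at least $15/16$, either $R\|\bar g\|\ge8/K$, or the returned move satisfies $v^\top(\Sigma^+)^{-1}v\le\frac34v^\top\Sigma^{-1}v$.

### 4.2 The RS-CA method

Algorithm 2 is randomized smoothing with covariance adaptation (RS-CA). Near a nonstationary point, a typical iteration lowers the level, raises the score, or widens the kernel along a descent direction. Widening cannot continue for long. A phase with too few iterations of the first two kinds therefore indicates stationarity.

**Algorithm 2: RS-CA$(J,T,p)$**

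1. Set $\mu=x_1$, $\Sigma=s^2e^{-T/128}I$ and $c=f(x_1)+2\delta\epsilon$.
2. For each of $J$ phases, set $\bar x=\mu$ and do the following.
   - Repeat $T$ times:
     - Call Learn$(\mu,\Sigma,c,\kappa)$. If $\bar D\ge-32\lambda$, keep its move, replace $c$ by $c-\kappa$, and call the iteration a *descent*.
     - Otherwise call Learn$(\mu,\Sigma,c,0)$ and keep its move. If $R\|\bar g\|\ge8/K$, call the iteration a *gain*.
     - Update $(\mu,\Sigma)$ by the kept move, followed by (3.2).
   - If fewer than $T/4$ iterations of this phase were descents or gains, return $\bar x$.
3. Return nothing.

**Proposition 2.** Suppose that $T\ge128\log(JT/p)$. Algorithm 2 uses $\mathcal O(d^3K^3\log(dK/p))$ function values. Moreover:

1. It returns a nonstationary point with probability at most $p$.
2. If $J\ge128N$ and $T\ge256\ell$, it returns a point with probability at least $3/4$.

Part 1 does not involve $N$ or $\ell$, so these can be guessed. *Restarted RS-CA* sets $M=\lceil\log(2/p)\rceil$ and proceeds in rounds $i=1,2,\dots$, with $p_i=p/(4^{i+1}M)$. For every factorization $2^i=JT$ with $T\ge128\log(2^i/p_i)$, round $i$ runs RS-CA$(J,T,p_i)$ independently $M$ times. The method stops at the first returned point.

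**Theorem 1.** Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz and bounded below. Let $\delta,\epsilon>0$ and $p\in(0,1/2]$, and put $K_*=N(\ell+\log(N/p))$. With probability at least $1-p$, Restarted RS-CA returns a $(\delta,\epsilon)$-Goldstein stationary point after
$$\mathcal O\big(d^3K_*^3\log^3(2dK_*/p)\big)$$
exact function evaluations. Its only inputs are $x_1,\delta,\epsilon,p$.

Together with (2.1), this gives the upper bound stated in the introduction.

**Remark 1.** The exponents can be explained as follows for $N=\mathcal O(1)$. The kernel is widened about $\ell$ times, and each time the score may drop by $1/\ell$. This loss is shared among $d$ directions, so $\nabla_SQ$ is needed to accuracy $1/(d\ell)$ in operator norm. That takes $d\cdot(d\ell)^2$ samples per widening.

## 5 Lower complexity bound

A *local oracle* gives the same answer at $x$ for any two functions that agree near $x$. It may return values, subdifferentials, and any derivatives that exist.

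**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $d\ge10$, $\delta,\epsilon>0$ and $L/\epsilon\ge d^{800}$. There is a pair $(\alpha,\beta)$ with $\alpha(0)+\beta(0,\delta)=L$, and a family of level-bounded functions that satisfy the $(\alpha,\beta)$ growth condition and $f(0)-f^\star\le200\delta\epsilon$. Every randomized algorithm making at most
$$c_0\,d^3\log^3(L/\epsilon)$$
local-oracle queries outputs a $(\delta,\epsilon)$-Goldstein stationary point with probability at most $1/4$ on some member of the family.

The hard functions have an enormous Lipschitz constant away from the origin, so there is no conflict with [7, 8]. Theorems 1 and 2 combine as follows.

**Corollary 1.** Let $d\ge10$ and $L/\epsilon\ge d^{800}$. Consider the locally Lipschitz functions that are $L$-Lipschitz on $\mathbb B_\delta(x_1)$ and have $\Delta\le200\delta\epsilon$. For success probability $1/2$, the minimax number of queries lies between
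$$\Omega\big(d^3\log^3(L/\epsilon)\big)\quad\text{and}\quad\mathcal O\big(d^3\log^3(L/\epsilon)\,\log^3(d\log(L/\epsilon))\big).$$
This holds for the value oracle and for every local oracle that includes values.

The construction hides a narrow valley inside a thin sheet. The valley has porous walls, so each exact evaluation behaves like one noisy bit. The following game captures this.

Let $m\ge4$ and $\Lambda\ge m^{100}$. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^m$. Independently, draw $\Theta\in\mathbb R^{m\times m}$ with density proportional to $(1-\|\Theta\|_F)_+^2$. For $q=(t,w,z)\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, put
$$Yq=(w-t\theta,\ z-\Theta w).$$
Define
$$a(y_1,y_2)=\sigma\Big(2-\frac{\|y_1\|}{\Lambda^3}\Big)\cos^2\varphi(\|y_2\|),\qquad\varphi(\rho)=\frac\pi2\,\sigma\Big(\frac{\log(\rho/3)}{\log\Lambda}\Big),$$
with $\varphi(0)=0$. A query $q$ returns a fresh Bernoulli variable with mean $a(Yq)$. The query *hits* if $t\ge\Lambda^4$ and $\|w-t\theta\|\le3\Lambda^3$.

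**Lemma 4.** A player making at most $10^{-3}m^3\log^3\Lambda$ adaptive queries hits with probability at most $1/10$.

**Remark 2.** To locate $\theta$, the player must explore $\Omega(m)$ directions inside the sheet $z=\Theta w$. Each direction raises the log-determinant of a Fisher information matrix by $\Omega(\log\Lambda)$. Hardy's inequality shows that one query raises it by only $\mathcal O(m^{-2}\log^{-2}\Lambda)$ in expectation.

## 6 Conclusion and future work

Goldstein stationarity is tractable for all locally Lipschitz functions that are bounded below, at a cost polynomial in $d$, $\Delta/(\delta\epsilon)$ and the initial log-steepness. In the regime of Corollary 1, the cubic dependence on the dimension and on the log-steepness is optimal. The optimal joint dependence on these and on $\Delta/(\delta\epsilon)$ is left open. We have not optimized the constants, and a practical version of RS-CA would need much smaller ones.

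## Appendix A. Proofs for Sections 2 and 3

### A.1 Proof of Lemma 1

We use an extension by a support function; a similar device appears in [11]. Let $G=\partial_\delta f(\bar x)$ and $s_G(y)=\max_{g\in G}\langle g,y\rangle$. Let $g_0$ be the shortest vector in $G$, and put $v=-g_0/\|g_0\|$. Then $s_G(v)=-\|g_0\|<-\epsilon$. Define
$$\tilde f(x)=\min_{y\in\mathbb B_\delta(\bar x)}\{f(y)+s_G(x-y)\}.$$
The mean value theorem [21, Theorem 2.3.7] gives $f(x)-f(y)\le s_G(x-y)$ for $x,y$ in the ball. Hence $\tilde f=f$ there. Since $s_G$ is Lipschitz and sublinear, $\tilde f$ is Lipschitz and satisfies (2.2). ∎

### A.2 Proof of Lemma 2

Differentiating the density of $\mathcal N(b,C)$ gives the two identities. For the moments, use $0\le y\le1$ and $\gamma\sim\mathcal N(0,C^{-1})$ with $C^{-1}\preceq I$. The bounds on $\hat g$ are immediate. For $B=\gamma\gamma^\top-C^{-1}$, the Gaussian fourth-moment formula gives
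$$\mathbb E\|Bw\|^2\le d+1,\qquad\mathbb E\langle B,S'\rangle^2\le2d,\qquad\mathbb E\|B\|_F^2\le d^2+d.$$
Dividing by $4$ gives the bounds on $\hat H$. ∎

### A.3 Proof of Proposition 1

The function $h(\zeta)=h_c(\mu+A\zeta)$ is Lipschitz, takes values in $[0,1]$, and is nondecreasing along $\tilde v$. Let $\zeta\sim\mathcal N(b,C)$ and $\gamma=C^{-1}(\zeta-b)$. For any Lipschitz $\psi\ge0$, Gaussian integration by parts gives
$$0\le\mathbb E[\psi\,\partial_{\tilde v}h]=\mathbb E\big[h\,(\psi\langle\gamma,\tilde v\rangle-\partial_{\tilde v}\psi)\big].$$
The choice $\psi=1$ proves the first claim.

Now fix a unit vector $w$ and take $\psi=(\tau-\langle\gamma,w\rangle)_+$. We obtain $\mathbb E[hW\mathbf 1_{\{\langle\gamma,w\rangle<\tau\}}]\ge0$, where
$$W=\tau\langle\gamma,\tilde v\rangle-w^\top(\gamma\gamma^\top-C^{-1})\tilde v.$$
We have $(\mathbb EW^2)^{1/2}\le\tau+2$ and $\mathbb P(\langle\gamma,w\rangle\ge\tau)\le e^{-\tau^2/2}$. By Cauchy–Schwarz,
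$$\tau\langle\nabla_bQ,\tilde v\rangle-2w^\top(\nabla_SQ)\tilde v=\mathbb E[hW]\ge-(\tau+2)e^{-\tau^2/4}\ge-e^{-\tau^2/8}.$$
Maximizing over $w$ proves the second claim. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Lemma 3

**Regret.** We recall the standard bound for lazy gradient ascent. Let $\mathcal Z$ be a compact convex set with $z_1\in\mathcal Z$, and let $z_k$ be the projection of $z_1+\eta\sum_{j<k}a_j$ onto $\mathcal Z$. For all $z\in\mathcal Z$,
$$\sum_k\langle a_k,z-z_k\rangle\le\frac{\|z-z_1\|^2}{2\eta}+\frac\eta2\sum_k\|a_k\|^2.$$
Indeed, $\Phi(a)=\max_{z\in\mathcal Z}\{\langle a,z\rangle-\|z-z_1\|^2/(2\eta)\}$ is $\eta$-smooth, vanishes at $0$, and has gradient $z_k$ at $\sum_{j<k}a_j$. Telescoping $\Phi$ gives the bound.

The map $\sigma$ is the Frobenius projection onto $\{0\preceq S\preceq I\}$. Apply the bound to $b_k$, and to $S_k$ with comparator $0$. For every $b\in\mathbb B_R(0)$,
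$$\frac1n\sum_k\big[\langle\hat g_k,b_k-b\rangle+\langle\hat H_k,S_k\rangle\big]\ge-\mathcal R,\tag{B.1}$$
where
$$\mathcal R=\frac{R^2}{2\eta_1n}+\frac{\eta_1}{2n}\sum_k\|\hat g_k\|^2+\frac d{2\eta_2n}+\frac{\eta_2}{2n}\sum_k\|\hat H_k\|_F^2.$$
By Lemma 2 and the choice of $n$,
$$\mathbb E\mathcal R\le R\sqrt{d/n}+\frac\lambda2+\frac{d^3}{4\lambda n}\le\lambda.$$

Let $g_k$ and $H_k$ be the conditional means of $\hat g_k$ and $\hat H_k$ given the earlier steps. They are the averages over $t\in[0,1]$ of $\nabla_bQ$ and $\nabla_SQ$ at $(tb_k,tS_k,c-t\kappa')$.

**Part 1.** The variable $\hat D_k\in[-1,1]$ has conditional mean $D_k$. Hence $\mathbb E|\bar D-\frac1n\sum D_k|\le n^{-1/2}\le\lambda$.

If $\kappa'=0$, the fundamental theorem of calculus gives $D_k=\langle g_k,b_k\rangle+\langle H_k,S_k\rangle$. In (B.1), choose $b$ with $\langle\bar g,b\rangle=R\|\bar g\|$, and take expectations.

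**Part 2.** Put $b^*=(\kappa/\epsilon)A^{-1}v$. The hypothesis gives $\|b^*\|\le R$. By (2.2), for $\nu\ge0$ and any $(b,S,c')$,
$$Q(b+\nu b^*,S,c'-\nu\kappa)\ge Q(b,S,c').$$
Thus the Lipschitz function $F(t)=Q(tb_k,tS_k,c-t\kappa)$ satisfies
$$F(t+\nu)\ge Q\big((t+\nu)b_k-\nu b^*,(t+\nu)S_k,c-t\kappa\big),$$
with equality at $\nu=0$. Differentiating at $\nu=0$ and integrating over $t$ yields
$$D_k\ge\langle g_k,b_k-b^*\rangle+\langle H_k,S_k\rangle.$$

Hence $W_k=\hat D_k-\langle\hat g_k,b_k-b^*\rangle-\langle\hat H_k,S_k\rangle$ has nonnegative conditional mean. By Lemma 2, its conditional $L^2$ norm is at most $1+2R+\sqrt d\le4R$. By (B.1), $\bar D\ge\frac1n\sum W_k-\mathcal R$. Therefore
$$\mathbb E\max\{-\bar D,0\}\le4R/\sqrt n+\lambda\le2\lambda,$$
and Markov's inequality gives the claim.

**Part 3.** Let $\tilde v$ be as in Proposition 1. Put $B=\eta_2\sum_{k<k_*}\hat H_k$ and
$$E=\frac\tau n\Big|\sum_{k\le n}\langle\hat g_k-g_k,\tilde v\rangle\Big|+\frac1n\Big\|\sum_{k<k_*}(\hat H_k-H_k)\tilde v\Big\|.$$
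Both sums are martingales, and $k_*$ is independent of their increments. Lemma 2 gives
$$\mathbb EE\le\frac{\tau+\sqrt d}{\sqrt n}\le\frac{\tau\lambda}{2R}=\frac\lambda{2^{15}d}.$$
So $E\le\lambda/(8d)$ with probability at least $15/16$.

By Proposition 1, $\langle g_k,\tilde v\rangle\ge0$ and $\|H_k\tilde v\|\le\tau\langle g_k,\tilde v\rangle+e^{-\tau^2/8}$. By nonnegativity we may extend the sum of these bounds from $k<k_*$ to all $k\le n$. This gives
$$\|B\tilde v\|\le\frac d\lambda\big(\tau\|\bar g\|+e^{-\tau^2/8}+E\big).$$
We have $e^{-\tau^2/8}\le\lambda/(8d)$. If $R\|\bar g\|<8/K$, then also $\tau\|\bar g\|<\lambda/(4d)$. On the event above, it follows that $\|B\tilde v\|\le1/2$.

For every real $y$, $(1+\sigma(1+y))^{-1}\le(1+|y|)/2$. Since $S_{k_*}=\sigma(I+B)$,
$$\frac{v^\top(\Sigma^+)^{-1}v}{v^\top\Sigma^{-1}v}=\tilde v^\top(I+S_{k_*})^{-1}\tilde v\le\frac{1+\|B\tilde v\|}2\le\frac34.\qquad∎$$

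### B.2 Proof of Proposition 2

There are at most $6nK+1$ evaluations, which is the stated cost. Each iteration adds at most $s^{-2}I$ to $\Sigma^{-1}$, and $K\le e^{T/128}$. Thus, throughout the run,
$$\Sigma\preceq s^2I,\qquad s^2\Sigma^{-1}\preceq2e^{T/128}I.\tag{B.2}$$
Call an iteration *productive* if it is a descent or a gain.

**Part 1.** Condition on the history at the start of a phase, and suppose that $\bar x$ is not stationary. Let $\tilde f$ and $v$ be given by Lemma 1. We first analyze the phase with $\tilde f$ in place of $f$.

Put $u=s^2v^\top\Sigma^{-1}v$, and let $u'$ be its value after an iteration. We always have $u'\le u+1$. Call an iteration *regular* if it is productive, or if $u>16$ and $u'\le\frac34u+1$.

Given the past, an iteration is regular with probability at least $15/16$. This follows from part 2 of Lemma 3 when $u\le16$, and from part 3 when $u>16$. By the Azuma–Hoeffding inequality, at most $T/4$ iterations are irregular, except with probability $e^{-T/32}$.

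Consider $\Psi=\log(1+u/16)\ge0$. By (B.2), $\Psi\le T/64$ at the start of the phase. Any iteration raises $\Psi$ by at most $1/16$. A regular unproductive iteration lowers it by at least $3/32$, since
$$\frac{3u/4+17}{u+16}\le\frac{29}{32}\qquad(u\ge16).$$
If there are $W$ such iterations, then
$$0\le\frac T{64}+\frac{T-W}{16}-\frac{3W}{32},$$
so $W\le T/2$. Hence at least $T/4$ iterations are productive, except with probability $e^{-T/32}$.

Now run the phase for $f$ and $\tilde f$ with the same random draws. At most $3nT$ standard Gaussian vectors are needed. Suppose that all have norm at most $R/\sqrt2$. By (B.2), each query lies within $2Rs$ of the current mean, and each iteration moves the mean by at most $2Rs$. All queries then lie within $2RsT=\delta$ of $\bar x$, so the two runs coincide.

For one Gaussian vector,
$$\mathbb P(\|\xi\|>R/\sqrt2)\le2^{d/2}e^{-R^2/8}\le e^{-R^2/16}.$$
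Summing over phases, a nonstationary point is returned with probability at most
$$Je^{-T/32}+3nKe^{-R^2/16}.$$
The first term is at most $p/2$ by the assumption on $T$. So is the second, because $3nK\le2^{25}R^3K^3$, $R^3e^{-R^2/32}\le1$ and $e^{-R^2/32}\le e^{-3\tau^2/8}\le2^{-36}p/K^3$.

**Part 2.** Let $G$ be the number of gains so far, and define
$$U=1-P(\mu,\Sigma,c)+8G/K\ \ge0.$$
Initially $h_c=1$ on $\mathbb B_r(x_1)$. By Markov's inequality and $T\ge256\ell$, the initial value of $U$ is at most
$$ds^2e^{-T/128}/r^2\le ds^2/\delta^2\le1/16.$$

We claim that each iteration raises $U$ by at most $34\lambda$ in conditional expectation. By (3.3), averaging over $k_*$ and the contraction shows that a kept move changes $P$ by $\frac1n\sum D_k$. The first call is kept only when $\bar D\ge-32\lambda$. By part 1 of Lemma 3, it therefore contributes at most $33\lambda$. If the second call is made, the same part shows that its expected change in $P$ is at least $(8/K)\,\mathbb P(\text{gain})-\lambda$. It therefore contributes at most $\lambda$. This proves the claim.

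At the end of the run, $\mathbb EU\le1/16+34\lambda K<1/4$.

If nothing is returned, at least $K/4$ iterations were productive. If at least $K/8$ were gains, then $U\ge1$. Otherwise at least $K/8$ were descents, so the final level is at most
$$f(x_1)+2\delta\epsilon-J\delta\epsilon/64\le f^\star.$$
In that case $P=0$, and again $U\ge1$. Markov's inequality finishes the proof. ∎

### B.3 Proof of Theorem 1

Round $i$ has at most $(i+1)M$ runs. By Proposition 2, some run returns a nonstationary point with probability at most $\sum_{i\ge1}(i+1)Mp_i\le p/2$.

Let $J$ be the least power of two with $J\ge128N$. Let $T$ be the least power of two with
$$T\ge256\ell\qquad\text{and}\qquad T\ge128\log\big(4M(JT)^3/p\big).$$
Then $JT=2^{i_*}=\mathcal O(K_*)$, and this pair is tried in round $i_*$. All $M$ of its runs return nothing with probability at most $4^{-M}\le p/2$.

The cost through round $i_*$ is at most
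$$\sum_{i\le i_*}(i+1)M\cdot\mathcal O\big(d^38^i\log(d2^i/p_i)\big)=\mathcal O\big(d^3K_*^3\log^3(2dK_*/p)\big).\qquad∎$$

## Appendix C. Proofs for Section 5

### C.1 A matrix form of Hardy's inequality

Let $\psi$ be a compactly supported Lipschitz function on $\mathbb R^{m\times m}$ with $\int\psi^2=1$. Write $\nabla\psi$ for its $m\times m$ matrix of partial derivatives, and put
$$\mathcal I=\int(\nabla\psi)^\top\nabla\psi.$$

**Lemma 5.** For $m\ge4$, the matrix $\mathcal I$ is positive definite. For all $w\ne0$ and all $z$,
$$(w^\top\mathcal I^{-1}w)\int\frac{\psi(\Theta)^2}{\|z-\Theta w\|^2}\,d\Theta\le\frac{16}{m^2}.$$

*Proof.* For a compactly supported Lipschitz function $\phi$ on $\mathbb R^m$, the classical Hardy inequality states that
$$\int\frac{\phi^2}{\|u\|^2}\,du\le\frac4{(m-2)^2}\int\|\nabla\phi\|^2\,du.$$
It follows by expanding $\int\|\nabla\phi+\frac{m-2}2\phi\,u/\|u\|^2\|^2\ge0$ and integrating by parts.

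Choose $\nu$ with $\langle\nu,w\rangle=1$. On each fiber $\Theta=\Theta_0+u\nu^\top$, we have $\Theta w=\Theta_0w+u$ and $\nabla_u\psi=(\nabla\psi)\nu$. Apply the inequality on each fiber, centered at $z-\Theta_0w$, and integrate over the fibers. This gives
$$\int\frac{\psi^2}{\|z-\Theta w\|^2}\le\frac{16}{m^2}\,\nu^\top\mathcal I\nu.$$
Every nonzero $\nu$ is admissible for some $w$, so $\mathcal I\succ0$. Finally, take $\nu=\mathcal I^{-1}w/(w^\top\mathcal I^{-1}w)$. ∎

### C.2 Proof of Lemma 4

Let $n$ be the number of queries.

**Step 1: a modified game.** Maintain a subspace $V\subseteq\mathbb R^m$, initially $\{0\}$. On a query $(t,w,z)$, draw a *sheet bit* with mean $\cos^2\varphi(\|z-\Theta w\|)$. If it is $0$, answer $0$.

If it is $1$ and $\operatorname{dist}(w,V)>3\Lambda^2$, enlarge $V$ by $w$ and call this a *discovery*. Whenever the sheet bit is $1$, answer with a fresh bit of mean
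$$\sigma\big(2-\|\Pi_Vw-t\theta\|/\Lambda^3\big),$$
where $\Pi_V$ projects onto the updated subspace.

In this case $\|w-\Pi_Vw\|\le3\Lambda^2$. The two games can therefore be coupled to agree except with probability $3n/\Lambda$. Since $\|\theta\|=1$, the modified answers depend on $\theta$ only through $\Pi_V\theta$. We realize all bits by independent uniform variables.

**Step 2: there are few discoveries.** Condition on $\theta$, on the player's randomness, and on the uniform variables used for the second bits. These are independent of $\Theta$, and each query is now a function of the earlier sheet bits.

The posterior density of $\Theta$ is $\psi^2$, where $\psi$ is Lipschitz and supported in the Frobenius unit ball. Let $\mathcal I$ be its matrix from C.1. For the prior, polar integration gives
$$\operatorname{tr}\mathcal I=\tfrac12(m^2+1)(m^2+2)\le m^4.$$
By the AM–GM inequality, initially $\log\det\mathcal I\le3m\log m$.

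A query with $w=0$ leaves the posterior unchanged. For $w\ne0$, put $\phi(\Theta)=\varphi(\|z-\Theta w\|)$. The new $\psi$ is a normalized version of $\psi\cos\phi$ or $\psi\sin\phi$. The probability of each outcome is the squared $L^2$ norm of the corresponding function. The cross terms cancel, so the new matrix $\mathcal I'$ satisfies
$$\mathbb E\mathcal I'=\mathcal I+\int\psi^2(\nabla\phi)^\top\nabla\phi=\mathcal I+ww^\top\int\psi^2\,\varphi'(\|z-\Theta w\|)^2.$$
We have $|\varphi'(\rho)|\le\pi/(2\rho\log\Lambda)$. Concavity of $\log\det$ and Lemma 5 give
$$\mathbb E\log\det\mathcal I'\le\log\det\mathcal I+\frac{40}{m^2\log^2\Lambda}.$$
For the final posterior, it follows that
$$\mathbb E\log\det\mathcal I\le3m\log m+\frac{40n}{m^2\log^2\Lambda}\le0.07\,m\log\Lambda.\tag{C.1}$$

Let $(w_i,z_i)$, $i\le D$, be the discoveries. Their sheet bits were $1$, so $\|z_i-\Theta w_i\|\le3\Lambda$ on the support of the final posterior. Lemma 5 gives $w_i^\top\mathcal I^{-1}w_i\le9\Lambda^2$. With $z=0$, it also gives $w^\top\mathcal I^{-1}w\le1$ for every unit vector $w$.

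Let the columns of $B$ be $w_1,\dots,w_D$, followed by an orthonormal basis of $V^\perp$. Then $|\det B|\ge(3\Lambda^2)^D$. Hadamard's inequality gives $\det(B^\top\mathcal I^{-1}B)\le(9\Lambda^2)^D$. Hence $\det\mathcal I\ge\Lambda^{2D}$. By (C.1) and Markov's inequality,
$$\mathbb P(D>m/2)\le0.07.$$

**Step 3: few discoveries make a hit unlikely.** Now condition instead on $\Theta$, on the player's randomness, and on all the uniform variables. Fix a query index $j$.

Orthonormalize, in order, the vectors discovered before query $j$, and complete them to a basis $e_1,\dots,e_m$ by a fixed rule. Put $\vartheta_i=\langle\theta,e_i\rangle$. By Step 1, $e_i$ is determined by $\vartheta_1,\dots,\vartheta_{i-1}$. Rotational invariance, applied one coordinate at a time, shows that $\vartheta$ is uniform on the unit sphere.

Suppose that at most $m/2\le m-2$ discoveries precede query $j$. This event is determined by $\vartheta_1,\dots,\vartheta_{m-2}$, and on this event so are the query and the whole basis. Given these coordinates, $(\vartheta_{m-1},\vartheta_m)$ is uniform on a circle of some radius $\rho$.

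A hit requires $\|\theta-w/t\|\le3/\Lambda$. It thus confines this pair to a fixed disc of radius $3/\Lambda$, which has conditional probability at most $3/(\Lambda\rho)$. Moreover,
$$\mathbb P(\rho^2\le1/\Lambda)=1-(1-1/\Lambda)^{(m-2)/2}\le m/\Lambda.$$
So query $j$ hits, with at most $m/2$ earlier discoveries, with probability at most $4\Lambda^{-1/2}$.

The total probability of a hit in the original game is at most
$$0.07+4n\Lambda^{-1/2}+3n/\Lambda.$$
This is below $0.1$, since $n\le10^{-3}\Lambda^{0.03}\log^3\Lambda$ and $\Lambda\ge4^{100}$. ∎

### C.3 Proof of Theorem 2

The scaling $f\mapsto\delta\epsilon f(\cdot/\delta)$ reduces the theorem to $\delta=\epsilon=1$. Put
$$m=\lfloor d/2\rfloor-1,\qquad\Lambda=(L/200)^{1/8},\qquad n=\big\lfloor m^3\log^3\Lambda/2000\big\rfloor,\qquad Z=8^{n+1}.$$
Then $m\ge4$, $\Lambda\ge m^{100}$ and $n=\Omega(d^3\log^3L)$. We work in dimension $2m+2$ and write $x=(x_0,q)$ with $q=(t,w,z)$. If $d$ is odd, add the absolute value of the spare coordinate to $f$; the argument is unaffected.

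**Step 1: the random function.** Let $\Gamma$ be large, depending only on $m$ and $\Lambda$. Draw $(\theta,\Theta)$ as in the game. Independently and uniformly, draw
$$t_1\in\{4,8,\dots,40\},\qquad t_2\in\{41\Lambda^4+4j:1\le j\le100Z\},\qquad\varrho\in\{\Gamma^{-2j}:1\le j\le200Z^2\}.$$

Partition $\mathbb R^{2m}$ by a uniformly shifted grid of cubes of side $\varrho$. Declare each cube *open* independently, with probability equal to the value of $a$ at its center. Let $O$ be the union of the open cubes, and set
$$\omega(y)=\sigma\big(\Gamma\operatorname{dist}(y,O)/\varrho\big),\qquad\chi(q)=\max\{\omega(Yq),\ \sigma(t-t_1\Lambda^4)\}.$$
We have $\|Yq\|\le2\|q\|$, and $a=1$ on $\mathbb B_3(0)$. For large $\Gamma$, it follows that $\chi(q)=0$ whenever $\|q\|\le1.2$. Similarly, $\omega=1$ near every $y$ with $\|y_1\|>3\Lambda^3$.

With $M_1=4(40\Lambda^4+1)$ and $M_2=4(41\Lambda^4+400Z+1)$, define
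$$\begin{aligned}f(x)={}&4|x_0-6|+\|(w,z)\|-4t\\&+M_1\min\big\{\sigma(\Lambda^4\|q\|),\ \max\{\sigma(3-x_0),\chi(\Lambda^4q)\}\big\}\\&+M_2\,\chi(q)+8t_+\,\sigma(t-t_2).\end{aligned}\tag{C.2}$$

**Step 2: the assumptions hold.** We have $f(0)=24$. The function is bounded below as follows:

- For $t\le41$, we have $f\ge-164$.
- For $41\le t\le40\Lambda^4+1$, we have $f\ge M_1-4t\ge0$.
- For $40\Lambda^4+1\le t\le t_2+1$, we have $f\ge M_2-4t\ge0$.
- For $t\ge t_2+1$, we have $f\ge4t$.

Thus $f(0)-f^\star\le200$. Also, $f$ is bounded below by $4|x_0-6|+\|(w,z)\|+4|t|$ minus a constant, so it is level-bounded.

For $\|x\|<1.2$, the second line of (C.2) equals $M_1\sigma(\Lambda^4\|q\|)$ and the third vanishes. So $f$ is Lipschitz there with constant at most $10+M_1\Lambda^4\le L$.

All members of the family share a finite global Lipschitz constant $\bar L$. Hence they all satisfy the growth condition with
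$$\alpha(x)=L+\bar L\,\sigma\big(10(\|x\|-1)\big),\qquad\beta(x,\rho)=\max_{\|y-x\|\le\rho}|\alpha(y)-\alpha(x)|.$$
This pair has $\alpha(0)+\beta(0,1)=L$.

**Step 3: the stationary points.** On $\{x_0<6\}$, the function decreases in $x_0$ at rate at least $4$. So no point with $x_0<5$ is stationary.

On $\{x_0>3\}$, the second line of (C.2) equals $M_1\chi(\Lambda^4q)$, because $\chi(\Lambda^4q)=0$ when $\Lambda^4\|q\|\le1$. Define
$$I(t_1)=[t_1-1,t_1+2]\cup[t_1\Lambda^4-1,t_1\Lambda^4+2],\qquad I'=[t_2-1,t_2+2].$$
Suppose that $x_0\ge5$ and $t\notin I(t_1)\cup I'$. Then the three ramps involving $t_1$ or $t_2$ are constant on a neighborhood of $\mathbb B_1(x)$.

Let $v=(0,1,\theta,\Theta\theta)$, so that $\|v\|\le\sqrt3$. Since $Y(1,\theta,\Theta\theta)=0$, both $\chi$ terms are invariant along $v$ on that neighborhood. The term $\|(w,z)\|$ changes along $v$ at rate at most $\sqrt2$. The remaining terms have the constant rate $-4$, or the constant rate $4$.

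Consequently, $\langle g,v\rangle$ has one sign on $\partial_1f(x)$, and its absolute value is at least $4-\sqrt2>\|v\|$. So $x$ is not stationary. Every stationary point therefore has $t\in I(t_1)\cup I'$. Note that the ten possible sets $I(t_1)$ are disjoint.

**Step 4: reduction to the game.** The distribution of $f$ does not depend on the algorithm. By averaging, it suffices to consider a deterministic algorithm with $n$ queries.

Call an answer at $x$ *plain* if each of $\chi(q)$, $\chi(\Lambda^4q)$ and $\sigma(t-t_2)$ is locally equal to $0$ or locally equal to $1$. By (C.2), a plain answer is determined by $x$ and these three bits. Feeding the algorithm all sequences of plain answers produces a tree with at most $Z$ nodes. Inner nodes carry queries and leaves carry outputs; on impossible histories we let the algorithm act arbitrarily.

Let $\mathcal X$ be the set of points $q$ and $\Lambda^4q$ over all nodes. Then $|\mathcal X|\le2Z$. Consider three events.

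*(E1) No node has $t\in I'$.* The $100Z$ possible intervals $I'$ are disjoint, so this fails with probability at most $0.01$.

*(E2) No two points of $\mathcal X$ are at a distance in $(\varrho/\Gamma,\varrho\Gamma)$.* Each pair excludes at most one value of $\varrho$, so this fails with probability at most $0.01$. On (E2), being within distance $\varrho/\Gamma$ is an equivalence relation on $\mathcal X$.

*(E3) The map $Y$ sends inequivalent points to different cubes, and every point of $Y\mathcal X$ is more than $3\varrho/\Gamma$ from the grid hyperplanes.* Given (E2), this fails with probability $o(1)$ as $\Gamma\to\infty$, uniformly over trees. For the second requirement, this follows from the random shift. For the first, a failure gives a normalized difference $u=(t,w,z)$ of two points of $\mathcal X$ with $\|Yu\|\le\varepsilon:=\sqrt{2m}/\Gamma$. Then $\|w\|\le|t|+\varepsilon$ and $\|z\|\le|t|+2\varepsilon$, so $|t|\ge1/4$ for small $\varepsilon$. This forces $\|\theta-w/t\|\le4\varepsilon$, an event of vanishing probability for each of the at most $2Z^2$ pairs.

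On (E2) and (E3), equivalent points are sent to the same cube, and $\omega$ is locally $0$ or locally $1$ at each image. Given $\theta$, $\Theta$ and the grid, the cubes of different classes are open independently. Since $a$ is Lipschitz, the cube of a class is open with probability $a(Yq)+o(1)$, for any $q$ in that class.

Now define a player for the game, who knows the tree, $\varrho$ and $t_2$. At a node $(x_0,q)$, the player queries $q$ and $\Lambda^4q$. For each of them, it takes the first answer ever received in that point's class, and uses one minus that answer as the value of $\chi$. It uses $\mathbf 1_{\{t>t_2\}}$ as the third bit, and moves to the corresponding child.

The player makes $2n$ queries, so by Lemma 4 it hits with probability at most $0.1$. By the previous paragraph, the answers it uses can be coupled to agree with the states of the cubes, except with probability $o(1)$. Neither this coupling nor the player's walk involves $t_1$.

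If a query does not hit, then either $t<\Lambda^4$ or $\|w-t\theta\|>3\Lambda^3$. In both cases $\chi=\omega\circ Y$ near the query. So, if (E1)–(E3) hold, the coupling succeeds and there is no hit, the real run follows the player's walk. Its output then has $t\notin I'$.

The walk is independent of $t_1$, so its output has $t\in I(t_1)$ with probability at most $0.1$. By Step 3, the algorithm succeeds with probability at most
$$0.01+0.01+o(1)+0.1+0.1<\tfrac14$$
for large $\Gamma$. Some member of the family therefore has success probability at most $1/4$. ∎
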